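\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsthm,hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[New Schemes with Cyclic Symmetry]{New Matrix Multiplication Schemes with Cyclic Symmetry over $F_2$ and $\Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We construct an explicit family of cyclically symmetric matrix multiplication
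  schemes. For every $n\equiv 2\pmod 4$ it multiplies $n\times n$ matrices with
  at most $n^3/3+3n^2+14n/3+10$ multiplications in characteristic two. With
  $(n^2-4)/8$ further multiplications it works over every ring. In particular,
  $30\times 30$ matrices can be multiplied with $11850$ multiplications over
  $F_2$, and $34\times 34$ matrices with $16882$ multiplications over $\Z$. The
  resulting exponents are below $2.7579$ and $2.7604$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A scheme that multiplies $n\times n$ matrices with $r$ multiplications, without
using commutativity, yields a recursive algorithm with exponent $\log_n r$.
Strassen~\cite{strassen} obtained the first exponent below three in this way.
For small sizes, most of the current records were found by computer, using
numerical optimization~\cite{smirnov}, reinforcement learning~\cite{alphatensor}
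or flip graphs~\cite{km}. Several of these searches take place over the field
$F_2$, where a scheme of rank $47$ for $4\times 4$ matrices gives the exponent
$2.7773$~\cite{alphatensor}. Far smaller exponents are known if the base case
may be arbitrarily large~\cite{openai}. Here we are interested in base cases
that are small enough to be written down.

Symmetry has proved useful for finding schemes. Ballard et al.~\cite{bilr}
impose cyclic symmetry on $3\times3$ schemes, and Grochow and Moore~\cite{gm}
derive schemes of rank $n^3-n+1$ from group orbits. Moosbauer and
Poole~\cite{mp} search a flip graph of cyclically symmetric schemes over $F_2$
and lift the results to~$\Z$. They reach rank $93$ for $5\times5$ matrices and
rank $153$ for $6\times 6$ matrices, which narrowly misses Strassen's exponent.
Kauers, Moosbauer and Wood~\cite{kmw} close this gap by exploiting factors that
several products have in common.

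For somewhat larger sizes, the leading method is Pan's trilinear
aggregation~\cite{pan78,pan82}, see also~\cite{dis}. Schwartz and
Zwecher~\cite{sz} refine it to rank $n^3/3+15n^2/4+61n/6+8$ for even $n\neq16$,
which gives the exponent $2.7732$ at $n=44$. Their schemes divide by numbers
that depend on~$n$. Khoruzhii et al.\ have announced further improvements, again
with rational coefficients, as reported in~\cite[Section~1.3.4]{rl}. We recall
their count for even $n$ to be $n^3/3+3n^2+37n/6+5$, with exponent $2.7587$ at
$n=32$, but we have not been able to check it against their work.

In this paper we construct cyclically symmetric schemes that need no divisions.
For $n\equiv2\pmod 4$ their rank is at most
\[
  \frac{n^3}{3}+3n^2+\frac{14n}{3}+10\quad\text{over }F_2,
  \qquad
  \frac{n^3}{3}+\frac{25n^2}{8}+\frac{14n}{3}+\frac{19}{2}\quad\text{over }\Z .
\]
For $n\geq 6$ the first number is smaller than both counts quoted above, and the
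second is smaller than that of Schwartz and Zwecher. The exponents are below
$2.7579$ over $F_2$ and below $2.7604$ over every ring. With the recursion
of~\cite{kmw}, the exponent in characteristic two drops below $2.755$.

We use Pan's aggregation table and his idea of removing unwanted terms by a
linear change of the inputs. Pan also observed that the remaining correction
consists of $2\times2$ matrix products. Clearing the diagonal of the inputs is
an idea that can be seen in~\cite{gm}. Our starting point is that, under weaker
conditions on the inputs than Pan's, the errors involve only six of Strassen's
seven products, provided that the indices carry weights that sum to zero. The
weaker conditions leave enough freedom to clear the diagonal, and then further
terms cancel in pairs.

The improvement concerns the terms of order $n^2$ and below. We do not improve
the ranks $93$ and $153$. If our recollection of the count of Khoruzhii et al.\
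is correct, we also obtain no new rank bound over~$\Q$.

\section{Matrix Multiplication and Cyclic Symmetry}\label{sec:symmetry}

Let $K$ be a commutative ring and let $L=K^{n\times n}$. We write $E_{x,y}\in L$
for the matrix units.

\begin{definition}
  The $n\times n$ matrix multiplication tensor is
  \[
    \M_n=\sum_{x,y,z}E_{x,y}\otimes E_{y,z}\otimes E_{z,x}\in L^{\otimes3}.
  \]
  A scheme of rank $r$ over $K$ is a family of $r$ tensors $a\otimes b\otimes c$
  with sum $\M_n$. It is $C_3$-invariant if a cyclic shift of the three factors
  permutes its members.
\end{definition}

A scheme over $K$ multiplies matrices over any $K$-algebra. In particular, a
scheme over $\Z$ works over every ring. For $a,b,c\in L$ we put
\[
  \cube{a}=a\otimes a\otimes a,\qquad
  [a,b,c]=a\otimes b\otimes c+b\otimes c\otimes a+c\otimes a\otimes b .
\]
We call a scalar multiple of $\cube a$ a \emph{cube} and a scalar multiple of
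$[a,b,c]$ an \emph{orbit}. A cube costs one multiplication and an orbit costs
three. Every expression of $\M_n$ as a sum of cubes and orbits is a
$C_3$-invariant scheme. The bracket is trilinear and satisfies
$[a,b,c]=[b,c,a]$.

A \emph{block} is a $2\times2$ matrix $X$ with entries in $L$, whose rows and
columns are numbered $0$ and $1$. For $u\in\{0,1\}$ and $\bar u=1-u$ we set
\begin{gather*}
  d_uX=X_{u,u},\qquad p_uX=X_{u,\bar u},\qquad q_uX=X_{\bar u,u},\\
  r_uX=d_uX+p_uX,\qquad c_uX=d_uX-q_uX,\qquad tX=d_0X+d_1X .
\end{gather*}
Thus $r_u$ is a row sum, $c_u$ is a column difference and $t$ is the trace.
Inside a sum over $u$ we drop the subscript~$u$. Replacing $u$ by $\bar u$ in
such a sum exchanges $p$ and $q$.

For example, consider
\[
  \cS(X)=\sum_u\bigl(\cube{dX}+[dX,qX,pX]\bigr).
\]
If the entries of $X$ are independent, this is a $2\times 2$ matrix
multiplication tensor. Strassen's algorithm writes it as one cube and two
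orbits.

\begin{lemma}[Strassen]\label{lem:strassen}
  Every block $X$ satisfies $\cS(X)=\cube{tX}-\sum_u[rX,cX,d_{\bar u}X]$.
\end{lemma}
\begin{proof}
  We omit $X$ and write $\bar d=d_{\bar u}$. Then
  $\cube{t}=\sum_u(\cube d+[d,d,\bar d])$ and
  \[
    [r,c,\bar d]=[d,d,\bar d]+[p,d,\bar d]-[q,\bar d,d]-[p,q,\bar d].
  \]
  In the last two terms we replace $u$ by $\bar u$. In the sum over $u$, the
  third term then cancels the second, and the fourth becomes $-[d,q,p]$.
\end{proof}

The two orbits in Lemma~\ref{lem:strassen} have the following form.

\begin{definition}
  A \emph{correction at the block $X$} is a tensor
  $[r_0X,c_0X,z_0]+[r_1X,c_1X,z_1]$ with $z_0,z_1\in L$.
\end{definition}

A sum of corrections at $X$ is again a correction at $X$. So any number of them
together cost six multiplications. If $X$ is strictly upper triangular, then
$c_0X=r_1X=0$, and every correction at $X$ is zero.

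\section{Aggregation}\label{sec:aggregation}

Three blocks $X,Y,Z$ determine a block product and its two cyclic shifts. Their
sum is
\[
  \cP(X,Y,Z)=\sum_{u,v,v'\in\{0,1\}}[X_{u,v},Y_{v,v'},Z_{v',u}].
\]
Pan's aggregation table produces these $24$ terms with eight multiplications, up
to errors that involve at most two of the three blocks. We use it in a
$C_3$-invariant form.

\begin{definition}
  The \emph{aggregate} of the blocks $X,Y,Z$ is
  \[
    \T(X,Y,Z)=\sum_u\Bigl(\cube{dX+dY+dZ}
      -[\,dX+qY-pZ,\;qX-pY+dZ,\;-pX+dY+qZ\,]\Bigr).
  \]
\end{definition}

An aggregate consists of two cubes and two orbits. It does not change if
$X,Y,Z$ are permuted cyclically. To describe its errors, we put
\begin{align*}
  \cE_1(X,Y)&=\sum_u\bigl([rX,cX,dY]-[pX,cX,rY]\bigr),\\
  \cE_2(X,Z)&=\sum_u\bigl([rX,cX,dZ]+[rX,qX,cZ]\bigr).
\end{align*}

\begin{lemma}\label{lem:aggregate}
  For all blocks $X,Y,Z$ we have
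  \[
    \T(X,Y,Z)=\cP(X,Y,Z)+\sum_{\mathrm{cyc}}\bigl(\cS(X)+\cE_1(X,Y)+\cE_2(X,Z)\bigr),
  \]
  where the sum runs over the three cyclic permutations of $(X,Y,Z)$.
\end{lemma}
\begin{proof}
  We expand the aggregate and sort the terms by the blocks they involve.

  The terms that involve $X,Y,Z$ in this cyclic order are
  \[
    \sum_u\bigl([dX,dY,dZ]+[dX,pY,qZ]+[qX,dY,pZ]+[pX,qY,dZ]\bigr)=\cP(X,Y,Z).
  \]
  Those with the opposite cyclic order are
  \[
    \sum_u\bigl([dX,dZ,dY]-[dX,dZ,dY]-[qX,qZ,qY]+[pX,pZ,pY]\bigr)=0 .
  \]

  By cyclic symmetry, it remains to consider the terms in which $X$ occurs at
  least twice. Those that involve only $X$ sum to $\cS(X)$. Those with two
  factors from $X$ and one from $Y$ are
  \[
    \sum_u\bigl([dX,dX,dY]-[dX,qX,dY]-[pX,dX,pY]+[qX,pX,qY]\bigr).
  \]
  Replacing $u$ by $\bar u$ turns the last term into $[pX,qX,pY]$. The sum is
  therefore $\sum_u([dX,cX,dY]-[pX,cX,pY])$, which equals $\cE_1(X,Y)$. The terms
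  with two factors from $X$ and one from $Z$ are
  \[
    \sum_u\bigl([dX,dX,dZ]+[pX,dX,dZ]-[dX,qX,qZ]-[qX,pX,pZ]\bigr).
  \]
  In the same way this becomes $\sum_u([rX,dX,dZ]-[rX,qX,qZ])$, which equals
  $\cE_2(X,Z)$.
\end{proof}

From now on let $n=2m$ and $s=m+1$. We fix \emph{weights} $w_0,\ldots,w_m$ that
are units of $K$, and we denote their sum by $\sigma$. Let
$F=(F_{i,j})_{0\leq i,j\leq m}$ be a matrix of blocks. Its weighted row and
column sums are the blocks
\[
  U_j=\sum_k w_kF_{j,k},\qquad V_i=\sum_k w_kF_{k,i}.
\]
We associate with $F$ the $2s\times2s$ matrix $G$ with entries
$G_{(i,u),(j,v)}=w_j(F_{i,j})_{u,v}$. For square matrices over $L$ we write
\[
  \Tr(G,G',G'')=\sum_{x,y,z}G_{x,y}\otimes G'_{y,z}\otimes G''_{z,x},
  \qquad \Tr(G)=\Tr(G,G,G).
\]
Thus $\M_n=\Tr(E)$ for the matrix $E=(E_{x,y})$.

Let $\Delta$ contain one triple $(i,j,k)\in\{0,\ldots,m\}^3$ from each cyclic
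class of nonconstant triples. For the constant triples we use
\[
  \cD(X)=\sum_u\bigl(9\cube{dX}-\cube{dX+qX-pX}\bigr),
\]
which satisfies $\T(X,X,X)=3\cD(X)$. If both diagonal entries of $X$ are zero,
then $\cD(X)=0$.

\begin{lemma}\label{lem:sum}
  For every matrix of blocks $F$ we have
  \begin{align*}
    \Tr(G)={}&\sum_{(i,j,k)\in\Delta}w_iw_jw_k\,\T(F_{i,j},F_{j,k},F_{k,i})
      +\sum_i w_i^3\,\cD(F_{i,i})\\
    &-\sum_{i,j}w_iw_j\bigl(\sigma\cS(F_{i,j})+\cE_1(F_{i,j},U_j)+\cE_2(F_{i,j},V_i)\bigr).
  \end{align*}
\end{lemma}
\begin{proof}
  Apply Lemma~\ref{lem:aggregate} to $(F_{i,j},F_{j,k},F_{k,i})$, multiply by
  $w_iw_jw_k$ and sum over all $s^3$ triples. Since $\cE_1$ and $\cE_2$ are
  linear in their second argument, the result is three times the claimed
  identity.

  We may do this first with indeterminate weights and with the entries of $F$
  forming a basis of a free module over $\Z[w_0,\ldots,w_m]$. There the factor
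  three can be cancelled. The identity over $K$ follows by specialization.
\end{proof}

\section{Balanced Matrices}\label{sec:balanced}

The first summands of $\cE_1$ and $\cE_2$ are corrections. We now choose $F$
such that the second summands disappear from Lemma~\ref{lem:sum}.

\begin{definition}
  The matrix $F$ is \emph{balanced} if $r_uU_j=0$ and $c_uV_j=0$ for all $j$
  and~$u$.
\end{definition}

For a balanced matrix we have
\begin{equation}\label{eq:balanced}
  \cE_1(F_{i,j},U_j)+\cE_2(F_{i,j},V_i)=\sum_u[rF_{i,j},\,cF_{i,j},\,dU_j+dV_i].
\end{equation}
Pan's implicit canceling corresponds to the stronger condition $U_j=V_j=0$. By
asking for less, we gain control over the diagonal blocks.

\begin{lemma}\label{lem:embedding}
  For any choice of weights there is a balanced matrix $F$ such that
  $\Tr(G)=\M_n$, the blocks $F_{1,1},\ldots,F_{m,m}$ are strictly upper
  triangular, and $d_1F_{0,0}=0$.
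\end{lemma}
\begin{proof}
  As the weights are units, it suffices to construct $G$. Let $\one$ be the
  all-ones column vector of length $2s$, and let $h$ be the row vector with
  $h_{(i,u)}=(-1)^uw_i$. Then $h\one=0$, and $F$ is balanced if and only if
  $G\one=0$ and $hG=0$.

  We index the rows and columns of $E$ by the pairs $(i,u)$ with $i\geq1$.
  Extend the $n\times n$ identity matrix to a $2s\times n$ matrix $P$, where row
  $(0,1)$ is zero and row $(0,0)$ is determined by $hP=0$. Extend it also to an
  $n\times 2s$ matrix $Q$, where column $(0,0)$ is zero and all entries of column
  $(0,1)$ are $-1$. Then $Q\one=0$ and $QP=I_n$. Hence $G_0=PEQ$ satisfies
  $hG_0=0$, $G_0\one=0$ and $\Tr(G_0)=\M_n$.

  Let $a$ be a column vector and $b$ a row vector over $L$ with $ha=0$ and
  $b\one=0$, and put
  \[
    G=G_0+ah+\one b .
  \]
  Again $hG=0$ and $G\one=0$. If $G',G''\in\{G,G_0\}$, then $\Tr(ah,G',G'')=0$
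  because $hG'=0$, and $\Tr(\one b,G',G'')=0$ because $G''\one=0$. The same holds
  in the other two positions. So we can replace $G$ by $G_0$ in one position
  after the other, which gives $\Tr(G)=\M_n$.

  It remains to choose $a$ and $b$. They add $h_ya_x+b_y$ to the entry at
  position $(x,y)$, and every $h_y$ is a unit. For $i\geq1$ we set $b_{(i,0)}=0$
  and choose $a_{(i,0)}$ and $a_{(i,1)}$ such that the first column of the $i$th
  diagonal block vanishes. We then choose $b_{(i,1)}$ such that its lower right
  entry vanishes. Next we set $a_{(0,1)}=b_{(0,1)}=0$. Since row $(0,1)$ of $G_0$
  is zero, this gives $d_1F_{0,0}=0$. Finally, $a_{(0,0)}$ and $b_{(0,0)}$ are
  determined by $ha=0$ and $b\one=0$.
\end{proof}

\section{Results}\label{sec:results}

All our bounds are expressed in terms of
\[
  \rho(n)=16\binom s3+24\binom s2=\frac{n^3}{3}+3n^2+\frac{14n}{3}.
\]

\begin{theorem}\label{thm:main}
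  Let $n\equiv2\pmod4$. There is a $C_3$-invariant $n\times n$ matrix
  multiplication scheme of rank at most $\rho(n)+10$ over $F_2$, and one of rank
  at most $\rho(n)+10+(n^2-4)/8$ over $\Z$.
\end{theorem}
\begin{proof}
  We work over $\Z$ with the weights $w_i=(-1)^i$. Since $s$ is even, we have
  $\sigma=0$. Let $F^\circ$ be the matrix from Lemma~\ref{lem:embedding}, with
  associated matrix $G^\circ$. The only diagonal entry of $F^\circ$ that can be
  nonzero is $\gamma=d_0F^\circ_{0,0}$. To remove it, we define
  \[
    F_{0,j}=F^\circ_{0,j}-\begin{pmatrix}\gamma&0\\ \gamma&0\end{pmatrix},
    \qquad F_{i,j}=F^\circ_{i,j}\quad(i\geq1).
  \]
  This does not change the blocks $U_j$, because $\sigma=0$, and it does not
  change any column difference. So $F$ is balanced. All its diagonal entries are
  zero, and thus $\cD(F_{i,i})=0$ for all~$i$. From here on, $G$, $U_j$ and $V_i$
  refer to $F$.

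  We have $G^\circ=G+\gamma\,\xi\eta$. Here $\xi$ is the column vector with ones
  at $(0,0)$ and $(0,1)$ and zeros elsewhere, and $\eta$ is the row vector with
  $\eta_{(j,0)}=w_j$ and $\eta_{(j,1)}=0$. Since $F$ is balanced, the two rows of
  each $V_i$ are equal. Together with $w_0=1$ this gives
  \[
    (G\xi)_{(i,u)}=r_uF_{i,0},\qquad (\eta G)_{(i,u)}=w_i\,d_uV_i,\qquad
    \eta G\xi=tV_0,\qquad \eta\xi=1 .
  \]
  Expanding $\M_n=\Tr(G+\gamma\,\xi\eta)$, we obtain
  \begin{equation}\label{eq:shift}
    \M_n=\Tr(G)+\sum_{i,u}w_i[rF_{i,0},\gamma,dV_i]+[tV_0,\gamma,\gamma]+\cube\gamma .
  \end{equation}
  Moreover, $\sum_iw_i\,r_uF_{i,0}=r_uV_0=tV_0$ for both values of $u$, so
  \begin{equation}\label{eq:merge}
    0=\sum_{i,u}w_i[rF_{i,0},\gamma,dU_0]-[tV_0,\gamma,tU_0].
  \end{equation}
  We add \eqref{eq:shift} and \eqref{eq:merge}, and we rewrite $\Tr(G)$ using
  Lemma~\ref{lem:sum} and~\eqref{eq:balanced}. With the Kronecker symbol
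  $\delta_{j,0}$, the result is
  \begin{equation}\label{eq:scheme}
  \begin{aligned}
    \M_n={}&\sum_{(i,j,k)\in\Delta}w_iw_jw_k\,\T(F_{i,j},F_{j,k},F_{k,i})\\
    &-\sum_{i,j,u}w_iw_j\,[\,rF_{i,j},\;cF_{i,j}-\delta_{j,0}\gamma,\;dU_j+dV_i\,]\\
    &+[\,tV_0,\;\gamma,\;\gamma-tU_0\,]+\cube\gamma .
  \end{aligned}
  \end{equation}
  This is a sum of cubes and orbits, and it remains to count them.

  The set $\Delta$ contains $2\binom s3$ triples with distinct entries. Their
  aggregates cost $16\binom s3$ multiplications. Every pair $i<j$ accounts for
  two more classes, those of $(i,j,j)$ and $(j,i,i)$. The four orbits in these
  two aggregates cost $12$ multiplications. As the diagonal of $F$ is zero, both
  aggregates contain the same two cubes, and these combine to
  \begin{equation}\label{eq:cubes}
    w_iw_j(w_i+w_j)\sum_u\cube{dF_{i,j}+dF_{j,i}} .
  \end{equation}

  The second line of~\eqref{eq:scheme} costs $12\binom s2$ multiplications for
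  $i\neq j$ and six for $i=j=0$. Its terms with $i=j\geq1$ are corrections at
  strictly upper triangular blocks, so they vanish. The third line costs four
  multiplications. Apart from~\eqref{eq:cubes}, the total is $\rho(n)+10$.

  The coefficient in~\eqref{eq:cubes} is $0$ if $w_i\neq w_j$ and $\pm2$
  otherwise. Modulo two, all these cubes disappear. Over $\Z$ there remain
  $4\binom{s/2}{2}=(n^2-4)/8$ of them.
\end{proof}

Table~\ref{tab:ranks} lists some values. The exponents stated in the
introduction are $\log_{30}11850<2.7579$ and $\log_{34}16882<2.7604$.

\begin{table}[ht]
  \centering
  \begin{tabular}{r|rr|rr}
    &\multicolumn{2}{c|}{with divisions}&\multicolumn{2}{c}{Theorem~\ref{thm:main}}\\
    $n$&Schwartz--Zwecher&Khoruzhii et al.&over $\Z$&over $F_2$\\\hline
    14&1800&1594&1602&1578\\
    18&3350&3032&3050&3010\\
    22&5596&5142&5174&5114\\
    26&8666&8052&8102&8018\\
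    30&12688&11890&11962&11850\\
    34&17790&16784&16882&16738\\
    38&24100&22862&22990&22810\\
    42&31746&30252&30414&30194
  \end{tabular}
  \medskip
  \caption{Upper bounds on the rank. The two middle columns evaluate the
    formulas from Section~\ref{sec:introduction}, the second of which is quoted
    from memory. Schwartz and Zwecher claim records only for $n\geq28$.}
  \label{tab:ranks}
\end{table}

\section{Other Weights}\label{sec:weights}

If $n$ is divisible by four, then $s$ is odd, and weights $\pm1$ cannot sum to
zero. To handle $\sigma\neq0$ we rewrite the aggregates that belong to a pair of
indices. In this section, $F$ is the matrix from Lemma~\ref{lem:embedding}. For
distinct $i,j\geq1$ we define
\[
  \cW_{i,j}=w_j\sum_u[\,qF_{j,i}-pF_{i,j},\;\;w_i\,cF_{i,j}+w_j\,cF_{j,j},\;\;
     w_i\,rF_{j,i}+w_j\,rF_{j,j}\,].
\]

\begin{lemma}\label{lem:pair}
  Let $i,j\geq1$ be distinct. Up to corrections at $F_{i,j}$ and $F_{j,i}$, the
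  tensor
  \[
    w_iw_j^2\,\T(F_{i,j},F_{j,j},F_{j,i})+w_i^2w_j\,\T(F_{j,i},F_{i,i},F_{i,j})
  \]
  is equal to
  $\cW_{i,j}+\cW_{j,i}+w_iw_j(w_i+w_j)\bigl(\cube{tF_{i,j}}+\cube{tF_{j,i}}\bigr)$.
\end{lemma}
\begin{proof}
  Write $X=F_{i,j}$, $Y=F_{j,i}$, $D=F_{j,j}$ and $\lambda=qY-pX$. Define
  \[
    A_{i,j}=\sum_u[\lambda,cX,rY],\qquad
    B_{i,j}=\sum_u\bigl([\lambda,cX,rD]+[\lambda,cD,rY]\bigr).
  \]
  Since $c_0D=r_1D=0$, we have $\cW_{i,j}=w_i^2w_jA_{i,j}+w_iw_j^2B_{i,j}$.

  As $D$ is strictly upper triangular, $\cS(D)$, $\cE_1(D,Y)$ and $\cE_2(D,X)$
  are zero. So Lemma~\ref{lem:aggregate} gives
  \begin{align*}
    \T(X,D,Y)={}&\bigl(\cS(X)+\cS(Y)\bigr)+\bigl(\cE_1(Y,X)+\cE_2(X,Y)\bigr)\\
    &+\bigl(\cP(X,D,Y)+\cE_1(X,D)+\cE_2(Y,D)\bigr).
  \end{align*}
  Up to corrections at $X$ and $Y$, the first bracket is $\cube{tX}+\cube{tY}$ by
  Lemma~\ref{lem:strassen}, and the second is $\sum_u[qX-pY,cY,rX]=A_{j,i}$.

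  We claim that the third bracket equals $B_{i,j}$. From $rD=pD$ and $cD=-qD$ we
  get
  \[
    B_{i,j}=\sum_u\bigl(-[pX,cX,rD]+[rY,qY,cD]+[cX,pD,qY]+[pX,qD,rY]\bigr).
  \]
  Since $dD=0$, the first two terms give $\cE_1(X,D)$ and $\cE_2(Y,D)$. The other
  two give
  \[
    \sum_u\bigl([dX,pD,qY]+[pX,qD,dY]\bigr)+\sum_u\bigl([pX,qD,pY]-[qX,pD,qY]\bigr).
  \]
  Here the first sum is $\cP(X,D,Y)$ and the second is zero, which proves the
  claim.

  Thus $\T(X,D,Y)$ equals $A_{j,i}+B_{i,j}+\cube{tX}+\cube{tY}$ up to corrections.
  We multiply by $w_iw_j^2$ and add the same relation with $i$ and $j$ exchanged.
\end{proof}

\begin{theorem}\label{thm:weights}
  Let $n=2m$ and let $w_0,\ldots,w_m$ be units of a commutative ring $K$ with sum
  $\sigma$. Let $e$ be the number of pairs $1\leq i<j\leq m$ with
  $w_i+w_j\neq\sigma$. Then there is a $C_3$-invariant $n\times n$ matrix
  multiplication scheme over $K$ of rank at most $\rho(n)+2e+5m+9$.
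\end{theorem}
\begin{proof}
  By Lemmas~\ref{lem:strassen}, \ref{lem:sum} and~\ref{lem:embedding} and
  by~\eqref{eq:balanced}, the tensor $\M_n$ equals
  \[
    \sum_{(i,j,k)\in\Delta}w_iw_jw_k\,\T(F_{i,j},F_{j,k},F_{k,i})
    +w_0^3\,\cD(F_{0,0})-\sigma\sum_{i,j}w_iw_j\cube{tF_{i,j}}
  \]
  up to corrections at the blocks of $F$. All corrections, including those from
  Lemma~\ref{lem:pair}, together cost $12\binom s2+6$ multiplications. The
  triples with distinct entries cost $16\binom s3$.

  For a pair $1\leq i<j\leq m$ we apply Lemma~\ref{lem:pair}. This leaves four
  orbits and two cubes with coefficient $w_iw_j(w_i+w_j-\sigma)$. So the pair
  costs $12$ multiplications if $w_i+w_j=\sigma$, and $14$ otherwise.

  For a pair $\{0,j\}$ we keep the two aggregates. Their cubes for $u=1$ are
  proportional, because $d_1F_{0,0}=d_1F_{j,j}=0$. Together with
  $\cube{tF_{0,j}}$ and $\cube{tF_{j,0}}$, such a pair costs $17$
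  multiplications.

  Finally, $tF_{j,j}=0$ for $j\geq1$, and
  $w_0^3\cD(F_{0,0})-\sigma w_0^2\cube{tF_{0,0}}$ is a sum of three cubes, since
  $d_1F_{0,0}=0$. Adding up gives the bound.
\end{proof}

\begin{corollary}
  Let $n$ be even. There is a $C_3$-invariant $n\times n$ scheme of rank at most
  $n^3/3+13n^2/4+20n/3+9$ over $\Z$, and one of rank at most
  $n^3/3+3n^2+49n/6+7$ over every field other than $F_2$.
\end{corollary}
\begin{proof}
  Over $\Z$ we set all weights to $1$ and use $e\leq\binom m2$.

  Let $K\neq F_2$ be a field. If $m\neq2$ in $K$, we take $w_0=2-m$ and $w_i=1$
  for $i\geq1$. Then $\sigma=2$ and $e=0$. Otherwise we pick
  $w_1\in K\setminus\{0,1\}$ and take $w_0=1-w_1$ and $w_i=1$ for $i\geq2$. Then
  $\sigma=2$ and $e\leq m-1$. In both cases the rank is at most $\rho(n)+7m+7$.
\end{proof}

For example, this gives rank $14473$ for $32\times32$ matrices over every ring,
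while the scheme in~\cite{sz} has rank $15096$.

\section{Shared Factors}\label{sec:shared}

Two products with a common factor can be treated as one rectangular product in a
recursive call. Let $\langle a,b,c\rangle$ denote the multiplication of an
$a\times b$ matrix by a $b\times c$ matrix. We use the following result of
Kauers, Moosbauer and Wood~\cite[Theorem~7 and Proposition~11]{kmw}. Suppose
that, over a field, $\langle n,n,n\rangle$ is a restriction of
$\bigoplus_l\langle a_l,b_l,c_l\rangle$, that all $a_l,b_l,c_l$ are smaller than
$n$, and that the list of formats is invariant under cyclic shifts. If
\[
  n^\tau=\sum_l a_l^{\tau-2}b_lc_l
\]
for some $\tau$ with $2<\tau<3$, then their recursion multiplies $N\times N$
matrices with $O(N^\tau)$ operations.

\begin{theorem}
  Over a field of characteristic two there is a base case of size $30\times30$
  for which this recursion takes $O(N^{2.755})$ operations.
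\end{theorem}
\begin{proof}
  Take the scheme~\eqref{eq:scheme} for $n=30$, so $m=15$. Its blocks $F_{i,j}$
  with $i,j\geq1$ are those of Lemma~\ref{lem:embedding}, so
  Lemma~\ref{lem:pair} applies to all pairs $1\leq i<j\leq m$. In characteristic
  two it replaces four orbits by $\cW_{i,j}+\cW_{j,i}$ and changes the third
  factors of the corrections at $F_{i,j}$ and $F_{j,i}$. The number of
  multiplications remains $11850$.

  Since $c_0F_{j,j}=0$, the orbit for $u=0$ in $\cW_{i,j}$ shares the factor
  $c_0F_{i,j}$ with an orbit of the correction at $F_{i,j}$. Since
  $r_1F_{j,j}=0$, the orbit for $u=1$ shares the factor $r_1F_{j,i}$ with an orbit
  of the correction at $F_{j,i}$. This gives $2m(m-1)=420$ disjoint pairs of
  orbits. Each pair is a restriction of
  $\langle2,1,1\rangle\oplus\langle1,2,1\rangle\oplus\langle1,1,2\rangle$, and
  $9330$ single products remain. The equation for $\tau$ is
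  \[
    30^\tau=9330+420\,(2^{\tau-2}+4).
  \]
  At $\tau=2$ the left side is smaller than the right side. At $\tau=2.755$ the
  left side exceeds $11730$ and the right side is below $11720$. So there is a
  solution with $2<\tau<2.755$.
\end{proof}

\section{Conclusion}

We gave a closed formula for $C_3$-invariant matrix multiplication schemes of
size $n\equiv2\pmod4$. It has $n^3/3+3n^2+O(n)$ terms over $F_2$ and
$n^3/3+25n^2/8+O(n)$ terms over $\Z$, and it yields exponents below $2.7579$ and
$2.7604$ from base cases of size $30$ and $34$. The formula is not competitive
for very small matrices. Whether $6\times6$ matrices can be multiplied with
$152$ multiplications, the target named in~\cite{mp}, remains open.

The quadratic term is governed by the multiplications spent on one pair of
indices, of which there are $24$ over $F_2$. These form a $C_3$-invariant tensor
whose size does not depend on $n$, so it could be explored with a symmetric flip
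graph. Each multiplication saved on this tensor would lower the coefficient of
$n^2$ by $1/8$.

\end{document}
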